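# Agreement among Nearly Optimal Similarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents predict by similarity-weighted averaging, and accept any similarity function whose leave-one-out error is within ε of the best. We ask which predictions they can hold about a given new case when the database is large. Even if the outcome is a noiseless continuous function of a fixed set of $m$ variables, near-optimality guarantees agreement only for $m\le 2$. In general, the predictions fill out the range of the function over all cases that coincide with the new one in two variables. For smooth problems, agreement is restored when ε falls below the order $(\log\log n)^{-3/(m+1)}$, and this order is sharp. With noise, two variables suffice for disagreement, and we determine the exact limit of the set of predictions at the critical tolerance.

---

If two theories explain the past equally well, must they say the same thing about the case at hand? Argenziano and Gilboa [1] study agents whose theory is a similarity function. Such an agent predicts by a kernel average of past outcomes ([2], [3]), and chooses the weight of each variable by leave-one-out cross-validation. A best weight vector need not exist, so the solution concept is the *ε-empirically optimal similarity function* (ε-EOSF).

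The most favorable setting in [1] has a fixed number of variables, many observations, and an outcome that is a continuous function of the variables. There, every ε-EOSF puts large weights on the informative variables. The authors infer, informally, that nearly optimal agents consult only past cases close to the present one, and hence hold similar beliefs.

We study the set of *all* predictions that ε-EOSFs make about one new case. The inference turns out to be valid for one or two variables, and to fail from three variables on. However small the tolerance, in a large database some ε-EOSF rests its prediction on past cases that resemble the present one in two variables and have any prescribed values of the others. No other beliefs survive in the limit (Theorem 1). We then find how fast the tolerance must shrink to force agreement, without noise (Theorem 2) and with it (Theorem 3). Finally, logarithmically many costless variables allow every past case to serve as the decisive precedent (Proposition 4).

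For example, let the outcome be the average of ten variables in $[0,1]$, and let all ten equal $1/2$ in the new case. With enough data, nearly optimal agents can predict anything between $0.1$ and $0.9$. They all use the correct variables, and they all fit the database almost perfectly.

## 1 Model

### 1.1 Nearly Optimal Similarity Functions

The database consists of $n$ i.i.d. observations $(x_i,y_i)$. The vector $x_i$ has a density $g$ on $X=[0,1]^m$, with $\eta\le g\le 1/\eta$ for some $\eta>0$, and
$$y_i=f(x_i)+\xi_i .$$
The function $f$ is continuous. Every variable is *informative*, meaning that $f$ is not constant with respect to it. The noise $\xi_i$ is bounded and independent of $x_i$, with mean zero and variance $\sigma^2\ge0$. For $\sigma=0$ this is the setting of Proposition 1 in [1], rescaled, with all variables informative and with an upper bound on the density.

For weights $w\in[0,\infty]^m$, let $d_w(x,z)=\sum_j w^j(x^j-z^j)^2$. The prediction at $x$ is
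$$\bar y^w(x)=\frac{\sum_k e^{-d_w(x,x_k)}y_k}{\sum_k e^{-d_w(x,x_k)}} .$$
As in [1], $\infty\cdot0=0$, and a default value $y_0$ is predicted if all similarities vanish. Let $\bar y^w_i$ be the prediction at $x_i$ from the other $n-1$ observations, and put
$$MSE(w)=\frac1n\sum_i(\bar y_i^w-y_i)^2,\qquad AMSE(w)=MSE(w)+c\,|supp(w)| .$$
The vector $w$ is *ε-optimal*, and defines an ε-EOSF, if $AMSE(w)\le\inf AMSE+\varepsilon$.

The cost $c$ is fixed in $[0,c_0)$. The constant $c_0>0$, specified in the *S.I.*, is small enough that every variable is worth its cost.

### 1.2 The Belief Set

Fix a new case $x_p$ in the interior of $X$.

**Definition.** For $\varepsilon>0$, the *belief set* is
$$Y_n(\varepsilon)=\{\bar y^w(x_p)\;:\;w\text{ is }\varepsilon\text{-optimal}\}.$$

We write $Y_n\to A$ if the Hausdorff distance between $Y_n$ and $A$ tends to zero in probability. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Throughout, $\Lambda=\log\log n$.

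## 2 Results

### 2.1 Two Variables and Three

All proofs are in the *S.I.* Define
$$T=\{f(z)\;:\;z\in X,\ z^j=x_p^j\text{ for at least }\min(2,m)\text{ indices }j\}.$$
This is a compact interval containing $f(x_p)$. It is a single point for $m\le2$. For $m\ge3$ it is nondegenerate whenever $f$ is nonconstant on some axis-parallel line through $x_p$.

**Theorem 1.** *Let $\sigma=0$ and $\delta>0$.*

*(i) For every $\varepsilon>0$, w.h.p. every point of $T$ is within $\delta$ of $Y_n(\varepsilon)$.*

*(ii)* $\displaystyle\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}P\big(\text{every point of }Y_n(\varepsilon)\text{ is within }\delta\text{ of }T\big)=1.$

To see why the number two appears, think of a similarity function as a window with sides $(w^j)^{-1/2}$. It fits well if all its sides are short and it typically contains a few observations. With three variables, fix the third side at a small constant. The product of the other two can then be of order $1/n$, while their ratio is free.

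Different ratios give almost disjoint needles through $x_p$, each running the length of the third axis. A needle has a small chance of being empty except at a far end, and in that event the far end dictates the prediction. The number of needles grows with $n$, so eventually this happens to one of them. With two variables there is no free ratio.

### 2.2 The Tolerance Needed for Agreement

Call the problem *smooth* if $g$ is Lipschitz, $f$ is twice continuously differentiable on $X$, and, for each $j$, the derivative $\partial_jf$ is nonzero at some point with $x^j\in\{0,1\}$.

**Theorem 2.** *Let $\sigma=0$ and $m\ge3$, let the problem be smooth, and let $\varepsilon_n\to0$. Then*
$$Y_n(\varepsilon_n)\to\begin{cases}T&\text{if }\ \varepsilon_n\Lambda^{3/(m+1)}\to\infty,\\[2pt] \{f(x_p)\}&\text{if }\ \varepsilon_n\Lambda^{3/(m+1)}\to0 .\end{cases}$$

Thus agreement requires agents to become more demanding as data accumulate. Above the critical order, none of the disagreement in Theorem 1 is removed.

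### 2.3 Noisy Outcomes

Let $\sigma>0$, and let $\xi_-<0<\xi_+$ be the endpoints of the support of the noise. Define
$$J_\theta(t)=\pi^{-m/2}\int_{\mathbb R^m}\Big(1-E\exp\big(\theta e^{-|u|^2}(\xi-t)\big)\Big)\,du,\qquad J(t)=\sup_{\theta\in\mathbb R}J_\theta(t).$$

**Theorem 3.** *Let $\sigma>0$, let $f$ and $g$ be Lipschitz, and let $\varepsilon_n\Lambda\to a\in[0,\infty)$. Then*
$$Y_n(\varepsilon_n)\to f(x_p)+\Big\{t\;:\;J(t)\le\frac{(m-1)\,2^{m/2}\,a}{\sigma^2g(x_p)}\Big\}.$$
*The limit is a compact interval, and it is a single point exactly when $m=1$ or $a=0$. For $m\ge2$ and $t\in(\xi_-,\xi_+)$ we have $J(t)\le C_t\,m\log m$, where $C_t$ depends only on $t$ and the law of the noise.*

With noise, then, two variables suffice for disagreement. Moreover, the critical constant falls exponentially in $m$. For a uniform density, a given error $t\in(\xi_-,\xi_+)$ enters the limit at a value $a=O(2^{-m/2}\log m)$.

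### 2.4 Many Variables

In the next result alone, $m$ grows with $n$ and most variables are uninformative.

**Proposition 4.** *Let $c=\sigma=0$. Let $x_1,\dots,x_n,x_p$ be independent and uniform on $[0,1]^m$, and let $f$ be a fixed Lipschitz function of the first $d$ variables. There is a constant $C$ such that, if $m\ge C\log n$ and*
$$\varepsilon\ge C\big(\sqrt{\log n/m}+(\log n/n)^{1/d}\big),$$
*then w.h.p. the closure of $Y_n(\varepsilon)$ contains all of $y_1,\dots,y_n$.*

### 2.5 Belief Sets and Kernel Estimation

That equally good models may predict differently is known as the Rashomon effect [4], or predictive multiplicity [5]. The extremes of $Y_n(\varepsilon)$ form a "tethered hacking interval" in the sense of [6]. Our contribution is to compute this set for second-order induction. The optimality theorems for cross-validated bandwidths ([7], [8]) concern the error averaged over new cases, and do not determine it.

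The closest mathematical results are bounds on kernel estimators that hold uniformly over a prescribed range of bandwidths ([9], [10], [11]). At a fixed point, such uniformity is known to cost a factor involving $\log\log n$. Here the range is selected by the data, and it includes nearest-neighbor rules of extreme shapes. We need to characterize that range, and to prove matching lower bounds within it. Also, the failure in Theorems 1 and 2 involves no noise: the estimator ceases to be local. We know of no earlier result that identifies $T$, the change between two and three variables, or the exponent $3/(m+1)$.

Several ideas in the proofs are borrowed. Poisson large deviations for windows holding about $\log\log n$ points appear in [12]. The abundance of nearly disjoint boxes of equal volume around a point underlies the theory of strong differentiation [13] and of potential nearest neighbors ([14], [15]). The boundary bias of kernel averages is classical [16].

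## 3 Discussion

### 3.1 Comparison with Regression

In least squares, the coefficient vectors within $\varepsilon$ of the best fit form an ellipsoid. For fixed $m$, their predictions at $x_p$ span an interval of length $O(\sqrt\varepsilon)$, however large $n$ is. A small fixed tolerance therefore secures approximate agreement among regression users. For $m\ge3$ it does not do so among users of similarity functions.

### 3.2 Scope

The disagreement in Theorem 1 requires very unequal weights. If their ratios are capped at $n^{2/m}$, Lemma 5(a) shows that part (ii) holds with $\{f(x_p)\}$ in place of $T$. Such a cap is an additional assumption, since goodness of fit does not impose it.

Goodness of fit does exclude some ratios. If $w^1\ge n^2w^2$, the error stays bounded away from zero, by Lemmas 2 and 3(a). The first assertion of Proposition 1 in [1], that all sufficiently large finite weights fit well, needs this qualification. We do not use that proposition.

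Theorems 1–3 are asymptotic, and convergence on the scale $\log\log n$ is very slow. They describe what near-optimality guarantees, and should not be read as numerical estimates for small databases.

### 3.3 Agreement

The dissenting agents need not search for a convenient theory. The proof of Theorem 1(i) uses a list of $O(\log n)$ weight vectors that depends on neither the data nor the new case. With high probability, every agent on this list is nearly optimal. Each one, taken alone, is very likely to be approximately right about $x_p$. Yet together their beliefs are very likely to spread over all of $T$.

This source of disagreement differs from the two found in [1]. It needs neither spurious variables nor computational difficulty, and at a fixed tolerance more observations do not remove it.

## Supporting Information: Proofs

We take $n$ large. The positive constants $\kappa$ and $C$ may change from line to line, and never depend on $n$ or $w$. The volume of a set $A\subset X$ is $|A|$.

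### Bandwidths and shares

For $w\in[0,\infty)^m$, let $\tau$ be the largest number in $(0,1]$ for which the *bandwidths*
$$h_j=\min\{1,(\tau w^j)^{-1/2}\}\qquad\text{satisfy}\qquad N:=n\prod_jh_j\ge1 .$$
Thus $\tau=1$ or $N=1$. Put $h=\max_jh_j$ and $D=\tau d_w$, and define
$$r(x,z)^2=\sum_j\frac{(z^j-x^j)^2}{h_j^2},\qquad Q_x(u)=\{z\in X:|z^j-x^j|\le uh_j\ \ \forall j\}.$$
Then $r^2-m\le D\le r^2$, with $D=r^2$ if $h<1$. Also
$$\prod_j\min\{1,uh_j\}\le|Q_x(u)|\le(2u)^mN/n,\tag{S1}$$
and for $u\ge1$ the product on the left is at least $\min\{1,u\prod_j h_j\}$.

The *share* of an observation in a prediction is its similarity divided by the total similarity. Since $\tau\le1$, whenever $D(x,z)\ge D(x,z')$ the share of $z$ at $x$ is at most $e^{D(x,z')-D(x,z)}$ times that of $z'$.

**Lemma 1.** *Fix $x,z\in X$. Let $p$ be the share of $z$ at $x$ in a database consisting of $z$ and between $n-3$ and $n-1$ further i.i.d. points. Then $(Ep^2)^{1/2}\le CN^{-1}e^{-\kappa r(x,z)}$. If $z\in Q_x(1)$, then $Ep\ge\kappa/N$.*

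*Proof.* A binomial variable $Z$ with mean $\mu$ satisfies $P(Z=0)\le e^{-\mu}$ and $E(Z+1)^{-2}\le2/\mu^2$.

Suppose that $r=r(x,z)\ge2\sqrt m$. Let $Z$ count the further points in $Q_x(r/(2\sqrt m))$. They have $D\le r^2/4$, while $D(x,z)\ge3r^2/4$. Hence $p\le\min\{1,e^{-r^2/2}/Z\}$. Since $r\le\sqrt m/\min_jh_j$, (S1) gives $\mu\ge\kappa rN$. Therefore
$$Ep^2\le e^{-\mu}+8e^{-r^2}\mu^{-2}\le CN^{-2}e^{-\kappa r}.$$

Suppose that $r<2\sqrt m$. The upper bound is trivial if $N=1$. Otherwise $\tau=1$, and every share is at most
$$2e^m/(Z+1),\tag{S2}$$
where $Z$ now counts the i.i.d. points in $Q_x(1)$. As $EZ\ge\kappa N$, the upper bound follows.

For the lower bound, let $S$ be the sum of $e^{-D(x,\cdot)}$ over the further points, so that $ES\le CN$. If $\tau=1$, then $p\ge1/(1+e^mS)$, and Jensen's inequality applies. If $N=1$, the set $\{D(x,\cdot)\le m\}$ has probability at most $C/n$, so with probability at least $\kappa$ it contains no further point. On this event we again have $p\ge1/(1+e^mS)$, and the conditional mean of $S$ is at most $C$. □

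Let $p_k$ be the shares at $x$ in a database of $n$ or $n-1$ observations. By Lemma 1, for $\varphi\ge0$ and $q\in\{1,2\}$,
$$\frac{\kappa N^{1-q}}{\prod_jh_j}\int_{Q_x(1)}\varphi\;\le\;E\sum_kp_k^q\,\varphi(x_k)\;\le\;\frac{CN^{1-q}}{\prod_jh_j}\int_Xe^{-\kappa r(x,z)}\varphi(z)\,dz.\tag{S3}$$

### Which weights are nearly optimal

Let $R(w)=E\,MSE(w)-\sigma^2$, and put $e(x)=\sum_kp_kf(x_k)-f(x)$. With $n-1$ observations and an independent point $x$ drawn from $g$,
$$R(w)=E\,e(x)^2+\sigma^2E\sum_kp_k^2 .$$

**Lemma 2.** *W.h.p., $|MSE(w)-\sigma^2-R(w)|\le1/\log n$ for all $w\in[0,\infty)^m$.*

*Proof.* Let $p_{ik}$ be the share of $k$ in the leave-one-out prediction for $i$. Put $\Phi(w)=n^{-1}\sum_i(1-\max_kp_{ik})$.

*A single vector.* Deleting observation $k$ changes the shares at $x_i$ by $p_{ik}$ in total variation. Replacing it by an independent copy, with shares $p'_{ik}$, therefore changes $MSE$ and $\Phi$ by at most
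$$\frac Cn\Big(1+\sum_ip_{ik}+\sum_ip'_{ik}\Big).$$
Take distinct $i,l,k$. Deleting $l$ increases $p_{ik}$, and deleting $i$ increases $p_{lk}$. Condition on $x_i,x_l,x_k$, apply the Cauchy–Schwarz inequality and Lemma 1, and integrate. This gives $Ep_{ik}p_{lk}\le C/n^2$. Also $Ep_{ik}^2\le Ep_{ik}=1/(n-1)$. Hence $E(\sum_ip_{ik})^2\le C$.

The Efron–Stein inequality [17] bounds a variance by half the sum of the expected squared changes under such replacements. So $MSE(w)$ and $\Phi(w)$ have variance at most $C/n$.

*Moderate vectors.* Let $\gamma=1/(10m)$ and $a_j=\min\{1,(w^j)^{-1/2}\}$. Call $w$ *moderate* if $n\prod_ja_j\ge n^{-\gamma}$. In that case all $w^j\le n^3$.

Except with probability $Ce^{-\kappa n^\gamma}$, every axis-parallel box in $X$ of volume at least $n^{\gamma-1}$ contains two observations. Indeed, each such box contains one of polynomially many dyadic boxes of volume at least $4^{-m}n^{\gamma-1}$. Applying this to the box around $x_i$ with half-widths $n^{2\gamma}a_j$, we obtain
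$$\min_{k\ne i}d_w(x_i,x_k)\le mn^{4\gamma}\quad\text{for all $i$ and all moderate $w$.}$$

Round $w$ down to a grid point $w'$ with $w^j-w'^j\le n^{-5\gamma}\max\{1,w^j\}$. A grid of $(Cn^{5\gamma}\log n)^m=n^{1/2+o(1)}$ points suffices. Observations with $d_w>2mn^{4\gamma}$ have total share at most $ne^{-\kappa n^{4\gamma}}$ under both vectors. For the others, $|d_w-d_{w'}|\le Cn^{-\gamma}$. Thus rounding changes $MSE$, $\Phi$ and their expectations by $O(n^{-\gamma})$. By Chebyshev's inequality on the grid, w.h.p. both $MSE$ and $\Phi$ are within $Cn^{-\gamma}$ of their means for all moderate $w$.

*Other vectors.* Write $w=\lambda w_0$, where $\lambda>1$ and $w_0$ is moderate with equality. Scaling up increases the share of the nearest neighbor, so $|MSE(w)-MSE(w_0)|\le C\Phi(w_0)$. It remains to prove that $E\Phi(w_0)\le n^{-\kappa}$.

For $w_0$ we have $N=1$ and $\tau\le n^{-2\gamma/m}$. Fix $x_i=x$, and let $D_1\le D_2$ be the two smallest values of $D(x,x_k)$, $k\neq i$. Then
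$$1-\max_kp_{ik}\le\mathbf 1\{D_2-D_1\le\sqrt\tau\}+ne^{-1/\sqrt\tau}.$$
By (S1), $D_1\le m\log^4n$ except with probability $e^{-\kappa\log^2n}$.

For $s\le m\log^4n$, the shell $\{s\le D(x,\cdot)\le s+\sqrt\tau\}$ lies in $Q_x(C\log^2n)$. Choose $j$ with $h_j<1$. The shell meets each line in direction $j$ in length at most $2\tau^{1/4}h_j$, so its volume is at most $\tau^{1/4}(\log n)^C/n$. The expected number of pairs $k\ne l$ with $D(x,x_k)\le m\log^4n$ and $0\le D(x,x_l)-D(x,x_k)\le\sqrt\tau$ is therefore at most $\tau^{1/4}(\log n)^C$. This proves the bound. □

**Lemma 3.**

*(a) For every $\delta\in(0,1]$, $\liminf_n\inf\{R(w):h\ge\delta\}>0$. Conversely, $E\,e(x)^2\to0$ as $h\to0$, uniformly in $x$ and $n$, and it is $O(h^2)$ if $f$ is Lipschitz.*

*(b) In a smooth problem with $\sigma=0$, for all small $h$,*
$$\kappa(h^3+h^2/N)\le R(w)\le C(h^3+h^2/N).$$

*(c) If $g$ is continuous, $h\to0$ and $N\to\infty$, then $N\,E\sum_kp_k^2\to(2\pi)^{-m/2}$, where $x$ is drawn from $g$.*

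*Proof.* (a) Let $\omega$ be the modulus of continuity of $f$. Jensen's inequality and (S3) give
$$E\,e(x)^2\le C\int_{\mathbb R^m} e^{-\kappa|u|}\omega(h|u|)^2du,$$
which proves the converse part.

Now suppose that $R\to0$ along a sequence with $n\to\infty$ and $h\ge\delta$. Pass to a subsequence on which $h_j\to h_j^*$ for every $j$. The set $H=\{j:h_j^*>0\}$ is nonempty. Since all variables are informative, we can fix the coordinates outside $H$ so that $f$ is nonconstant on the resulting slice. Let $M$ be its maximum on the slice. The slice is connected, so it contains a maximizer $x^*$ and a non-maximizer $z^*$ with $|z^{*j}-x^{*j}|<h_j^*/2$ for $j\in H$.

For $x$ in a small neighborhood $U$ of $x^*$ and large $n$, a fixed neighborhood of $z^*$ on which $f$ is bounded away from $M$ meets $Q_x(1)$ in volume at least $\kappa\prod_jh_j$. By (S3),
$$E\sum_kp_k(M-f(x_k))_+\ge\kappa_1>0,$$
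and $\kappa_1$ is unaffected by shrinking $U$.

The bandwidths outside $H$ tend to zero. By (S3) and uniform continuity, for small $U$ and large $n$ both $E\sum_kp_k(f(x_k)-M)_+$ and $|f(x)-M|$ are at most $\kappa_1/4$. Hence $E\,e(x)\le-\kappa_1/2$ on $U$, contradicting $R\to0$.

(b) Fix $x$. Put $\Delta_k=x_k-x$, $M_j=\sum_kp_k\Delta_k^j$ and $b_j=\min\{x^j,1-x^j\}$. By Taylor's formula and (S3), $e(x)$ equals $\sum_j\partial_jf(x)M_j$ plus a remainder of $L^2$ norm $O(h^2)$.

Let $\mathcal F_j$ record everything about the $\Delta_k$ except the signs of the $\Delta_k^j$. Given $\mathcal F_j$, the shares are fixed and the signs are independent. If $|\Delta_k^j|\le b_j$, each sign has probability at least $\eta^2/2$, and the mean of the sign is $O(|\Delta_k^j|)$. Thus Jensen's inequality and (S3) give
$$E\operatorname{Var}(M_j\mid\mathcal F_j)\le Ch^2/N,\qquad\big\|E(M_j\mid\mathcal F_j)\big\|_2\le C\big(h^2+he^{-\kappa b_j/h}\big).\tag{S4}$$
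Integrating the resulting bound on $E\,e(x)^2$ over $x$ proves the upper bound.

For the lower bound choose $j$ with $h_j=h$. There is an interior ball on which $|\partial_jf|\ge\kappa$. Take $x$ in the concentric ball of half the radius. If $x_k\in Q_x(1)$, then $\operatorname{Var}(f(x_k)\mid\mathcal F_j)\ge\kappa(\Delta_k^j)^2$. Conditional independence and (S3) with $q=2$ yield $R\ge\kappa h^2/N$.

Next, $|\partial_jf|\ge\kappa$ near an open piece of a face, say $x^j=0$, that is bounded away from the other faces. Take $x$ above this piece, with $x^j\le\theta h$. Every $\Delta_k^j$ is at least $-\theta h$, so (S3) gives $EM_j\ge(\kappa-\theta)h$. For $l\ne j$, (S4) gives $EM_l=O(h^2)$. With $\theta$ a small constant, we get $|E\,e(x)|\ge\kappa h$ on a set of volume $\kappa h$. Hence $R\ge\kappa h^3$.

(c) Here $d_w=r^2$. For interior $x$ and $q=1,2$, the variable $N^{-1}\sum_ke^{-qr(x,x_k)^2}$ has mean tending to $g(x)(\pi/q)^{m/2}$ and variance $O(1/N)$. So $N\sum_kp_k^2\to(2\pi)^{-m/2}/g(x)$ in probability. By (S2), this variable is bounded in $L^2$, uniformly in $x$. Take expectations and integrate against $g$. □

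We can now describe the ε-optimal vectors. The choice $h_j=n^{-1/(2m)}$ gives $R\to0$, and it gives $R\le n^{-\kappa}$ if $f$ is Lipschitz.

A finite vector with a zero weight has $h=1$, so $R\ge\kappa_0>0$ by Lemma 3(a). If some weight is infinite, then almost surely all similarities vanish, and $MSE\ge\sigma^2+\operatorname{Var}f(x_1)-o(1)$. Set
$$c_0=\min\{\kappa_0,\operatorname{Var}f(x_1)\}/(2m).$$
For $c<c_0$ and $\varepsilon\le c_0/2$, w.h.p. neither kind of vector is ε-optimal. All remaining vectors pay the same cost $mc$. By Lemma 2, w.h.p., for $w\in(0,\infty)^m$,
$$R(w)\le\varepsilon-\frac2{\log n}\ \Longrightarrow\ w\text{ is }\varepsilon\text{-optimal}\ \Longrightarrow\ R(w)\le\varepsilon+\rho_n.\tag{S5}$$
Here $\rho_n\to0$, and $\rho_n=O(1/\log n)$ if $f$ is Lipschitz. Belief sets increase with $\varepsilon$, so we may assume $\varepsilon\le c_0/2$ throughout.

### The data around the new case

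From here through the proof of Theorem 3, $x=x_p$.

**Lemma 4.** *Consider $L\le(\log n)^m$ nonrandom weight vectors with $\tau=1$, $h<1$ and a common $N\le\log n$. Suppose that any two differ in some bandwidth by a factor of at least $(\log n)^{5m}$. Let $U_l$ be the box $Q_x(\log n)$ of the $l$-th vector.*

*The restrictions of the sample to $U_1,\dots,U_L$ can be coupled so that w.h.p. they coincide with independent Poisson processes of intensity $ng$ on these boxes, carrying independent noise marks. Under the $l$-th vector, the observations outside $U_l$ have total similarity at most $ne^{-\log^2n}$.*

*Proof.* The union of the boxes has probability $q\le(\log n)^C/n$. The laws $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ are within $nq^2\to0$ in total variation [18]. So we may replace the sample in the union by a Poisson process.

The expected numbers of points in the pairwise intersections sum to at most
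$$CL^2N(2\log n)^m(\log n)^{-5m}\to0 .$$
For each $l$, resample independently the part of $U_l$ covered by other boxes. This makes the processes independent, and w.h.p. changes nothing. The last assertion holds because $D>\log^2n$ outside $U_l$. □

Consequently, if an event for each Poisson process has probability at least $q_n$, and $Lq_n\to\infty$, then w.h.p. one of these events occurs in the sample.

**Lemma 5.** *Fix $\delta\in(0,1)$.*

*(a) Let $\alpha_n\to\infty$. W.h.p., every $w$ with $h\le\delta$ and $Nh^{-m}\ge\alpha_n\Lambda$ gives total share at most $Ce^{-\delta^2/(2h^2)}$ to the observations with $|x_k-x|_\infty>\delta$.*

*(b) Let $m\ge2$. There is a function $\zeta(h_0)$, independent of $n$ and tending to $0$ with $h_0$, such that the following holds with probability at least $1-\zeta(h_0)$. Every $w$ with $h\le h_0$ gives total share at least $1-\zeta(h_0)$ to observations that are within $\delta$ of $x$ in both of the two coordinates of smallest bandwidth.*

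*Proof.* Let $Z(u)$ count the observations in $Q_x(u)$. Suppose that $h<1$, $s\ge1$, and
$$Z\big(s/(2\sqrt m)\big)\ge1,\qquad Z(2^is)\le K\,2^{im}\,Z\big(s/(2\sqrt m)\big)\quad\text{for all }i\ge1.\tag{S6}$$
Points of $Q_x(s/(2\sqrt m))$ have $D\le s^2/4$, and points outside $Q_x(2^{i-1}s)$ have $D\ge4^{i-1}s^2$. So the total share outside $Q_x(s)$ is at most
$$K\sum_{i\ge1}2^{im}e^{-(4^{i-1}-1/4)s^2}\le CKe^{-s^2/2}.$$

(a) Take $s=\delta/h$. By (S1), the smallest box in (S6) has volume at least $\kappa s^mN/n\ge\kappa\delta^m\alpha_n\Lambda/n$. Cap all half-widths at $1$, and round them up and down to powers of two. This changes volumes by bounded factors and leaves $O(\log^mn)$ boxes, each with expected count at least $\kappa\delta^m\alpha_n\Lambda$. By Chernoff's inequality, w.h.p. all their counts are within a factor of two of their means. Hence (S6) holds with $K=C$. The half-widths of $Q_x(s)$ are at most $\delta$.

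(b) Let $h_0\le\delta$. There are finitely many orderings, so assume $h_1\le h_2\le\dots\le h_m$. Take $s=\delta/h_2$, $\theta=\delta/(2\sqrt m)$ and $v=h_1/h_2$. Since $nh_1h_2\ge N\ge1$, we have $nv\ge h_0^{-2}$.

The box $Q_x(s/(2\sqrt m))$ contains the box around $x$ with half-widths $(\theta v,\theta,\dots,\theta)$. The box $Q_x(2^is)$ lies in the slab $|z^1-x^1|\le2^iv$.

Consider any power of two $v'\ge h_0^{-2}/(2n)$. The slab of half-width $v'$ holds at most $Cnv'$ points and, if $v'\le1$, the box with half-widths $(\theta v',\theta,\dots,\theta)$ holds at least $\kappa\theta^mnv'$ points, except with probability $2e^{-\kappa\theta^mnv'}$. The sum of these probabilities over $v'$ tends to zero with $h_0$, uniformly in $n$.

Outside the exceptional events, (S6) holds with $K=C\theta^{-m}$. Finally, $s\ge\delta/h_0$, and the first two half-widths of $Q_x(s)$ are at most $\delta$. □

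### Proof of Theorem 1

(i) For $m\le2$, take $h_j=n^{-1/(2m)}$ and use Lemma 3(a) and (S5).

Let $m\ge3$. As $T$ is compact, it suffices to approximate a single value $f(z)$, where, say, $z^1=x^1$ and $z^2=x^2$. Choose any sequence $h\to0$ such that
$$h^{-(m+1)}=o(\Lambda).\tag{S7}$$
Set $h_3=\dots=h_m=h$ and $N=1/h$. Let $h_1$ run through a geometric progression of ratio $(\log n)^{5m}$ in $[n^{-2/3},n^{-1/3}]$. Determine $h_2$ by $N=n\prod_jh_j$, and put $w^j=h_j^{-2}$.

This gives $L\ge\kappa\log n/\Lambda$ vectors to which Lemma 4 applies. Each has largest bandwidth $h$. By Lemma 3(a) and (S5), w.h.p. all of them are ε-optimal.

For one of these vectors, let
$$G=Q_z(1),\qquad A=\{z'\in X:|z'^j-x^j|\le2\sqrt m\,h_j/h\ \text{ for }j=1,2\}.$$
Then $G\subset A\subset Q_x(\log n)$. The expected number of Poisson points is at least $\eta$ in $G$, and at most $CNh^{-m}=o(\Lambda)$ in $A$. Points of $G$ have $D\le m/h^2$. Points outside $A$ have $D\ge4m/h^2$, so their expected total similarity is at most
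$$e^{-2m/h^2}\,n\int_X e^{-D/2}g\le C_1Ne^{-2m/h^2}.$$

Consider the event that $G$ is occupied, $A\setminus G$ is empty, and the total similarity outside $A$ is at most $2C_1Ne^{-2m/h^2}$. These three conditions are independent, so the event has probability at least $\kappa e^{-o(\Lambda)}=(\log n)^{-o(1)}$.

By Lemma 4, w.h.p. the event occurs for one of the vectors. For that vector, the total share outside $G$ is at most
$$e^{m/h^2}\big(2C_1h^{-1}e^{-2m/h^2}+ne^{-\log^2n}\big)\to0 .$$
As $G$ shrinks to $z$, the prediction is $f(z)+o(1)$.

(ii) Fix $h_0>0$. By (S5) and Lemma 3(a), if $\varepsilon$ is small then w.h.p. every ε-optimal vector has $h\le h_0$. Apply Lemma 5(b) with a small $\delta'$. If $m=1$, apply Lemma 5(a) instead, noting that $N/h=n$.

Apart from a share that vanishes with $h_0$, the prediction is then an average of values within $\omega(2\delta')$ of $T$. The exceptional probability also vanishes with $h_0$ in the limit. Since $T$ is an interval, the claim follows by taking first $\delta'$, then $h_0$, and then $\varepsilon$ small. □

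### Proof of Theorem 2

Suppose that $\varepsilon_n\Lambda^{3/(m+1)}\to\infty$. Use the preceding construction with $h=\kappa\varepsilon_n^{1/3}$, which satisfies (S7). Since $N=1/h$, Lemma 3(b) gives $R\le2Ch^3\le\varepsilon_n/2$ when $\kappa$ is small. By (S5) the vectors are w.h.p. $\varepsilon_n$-optimal, so every point of $T$ is approximated. The reverse inclusion follows from Theorem 1(ii).

Suppose that $\varepsilon_n\Lambda^{3/(m+1)}\to0$. Then $\varepsilon'=\varepsilon_n+\rho_n$ has the same property. By (S5) and Lemma 3(a,b), w.h.p. every $\varepsilon_n$-optimal vector satisfies $h\le C\varepsilon'^{1/3}$ and $N\ge\kappa h^2/\varepsilon'$. Hence
$$Nh^{-m}\ge\kappa\,\varepsilon'^{-1}h^{-(m-2)}\ge\kappa\,\varepsilon'^{-(m+1)/3}.$$
The right side divided by $\Lambda$ tends to infinity. By Lemma 5(a), all these predictions converge uniformly to $f(x)$. □

### Proof of Theorem 3

*The function $J$.* Since $1-e^v\le-v$, we have $J_\theta(t)\le\theta t$, and so $J(0)=0$. For $t\ge\xi_+$, letting $\theta\to\infty$ gives $J(t)=\infty$.

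For $0<t<\xi_+$, choose $\beta>0$ with $A:=P(\xi\ge t+\beta)/\Gamma(m/2+1)>0$. Write $1-e^v=-v-(e^v-1-v)$, and retain the last term only where $|u|\le1$ and $\xi\ge t+\beta$. For $\theta\ge0$ this gives
$$J_\theta(t)\le\theta t-A\big(e^{\theta\beta/e}-1-\theta\beta/e\big).$$
Maximizing over $\theta$ yields
$$J(t)\le\frac{et}{\beta}\log\Big(1+\frac{et}{\beta A}\Big),$$
which is at most $C_t\,m\log m$ for $m\ge2$.

The smooth function $\theta\mapsto J_\theta(t)$ has slope $t$ at zero, and by these bounds it attains its maximum at some $\theta>0$. For $\theta>0$, $J_\theta(t)$ is strictly increasing in $t$. Hence $J$ is strictly increasing on $[0,\xi_+)$. Negative $t$ is symmetric, and $J$ is lower semicontinuous as a supremum of continuous functions.

Let $b=(m-1)2^{m/2}a/(\sigma^2g(x))$. It follows that $\{J\le b\}$ is a compact interval. It equals $\{0\}$ if $b=0$, and is the closure of $\{J<b\}$ if $b>0$. It is nondegenerate in the latter case, because the last display, with $\beta$ fixed, shows that $J(t)\to0$ as $t\to0$.

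For a weight vector, write $\nu=\pi^{m/2}g(x)N$. By Lemma 3(c), when $h\to0$ and $N\to\infty$ the noise term in $R$ is
$$(1+o(1))\,\sigma^22^{-m/2}g(x)/\nu.\tag{S8}$$

*No belief lies outside the limit.* By (S5), w.h.p. all $\varepsilon_n$-optimal vectors have $R\le(a+o(1))/\Lambda$. Uniformly over these vectors, $h\to0$ by Lemma 3(a), and $N\ge\kappa\Lambda$ by (S3). Lemma 5(a) then gives $\sum_kp_kf(x_k)\to f(x)$ uniformly. By (S8), for any fixed $a'>a$ they all eventually satisfy
$$\nu\ge\nu_0:=\sigma^22^{-m/2}g(x)\Lambda/a' .$$

Take $t>0$ with $J(t)>b$. Choose $a'>a$, $\theta>0$ and $j_0$ such that
$$J_\theta(t)>j_0>(m-1)\Lambda/\nu_0,$$
noting that the right side does not depend on $n$.

Round each weight down to a power of $1+\beta$, where $\beta>0$ is now a small constant. Let $s_k$ be the similarities under the rounded vector, and let $\nu'\ge\nu_0$ be its value of $\nu$. The original similarities lie in $[s_k^{1+\beta},s_k]$. Hence $\sum_kp_k\xi_k\ge t$ implies $\sum_k\psi_k\ge0$, where
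$$\psi_k=s_k(\xi_k-t)_+-s_k^{1+\beta}(t-\xi_k)_+ .$$
By Markov's inequality, the latter event has probability at most $\exp(-nE(1-e^{\theta\psi_1}))$.

Rescale each coordinate by its bandwidth. Since $|1-e^{\theta\psi_1}|\le Cs_1$, dominated convergence shows that $nE(1-e^{\theta\psi_1})/\nu'\to J_\theta(t)$ as $h,\beta\to0$. For small fixed $\beta$ and large $n$, the probability is thus at most $e^{-j_0\nu'}$.

The rounded weights lie in $[1,n^2]$. For each $i\ge0$ there are $O((\log n)^{m-1})$ rounded vectors with $2^i\nu_0\le\nu'<2^{i+1}\nu_0$. The total probability is therefore at most
$$C(\log n)^{m-1}\sum_{i\ge0}e^{-2^ij_0\nu_0}\to0 .$$
Negative $t$ is treated in the same way.

*Every point of the limit is approximated.* If $b=0$ there is nothing more to prove, since the belief set is nonempty. Let $b>0$ and $J(t)<b$. Choose $\lambda>(m-1)/b$ with $\lambda J(t)<m-1$, and fix $N$ by $\nu=\lambda\Lambda$.

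Let each of $h_1,\dots,h_{m-1}$ run through a geometric progression of ratio $(\log n)^{5m}$ in $[n^{-1/m},n^{-1/(2m)}]$. Determine $h_m$ from $N$, and put $w^j=h_j^{-2}$. This gives $L=(\log n)^{m-1-o(1)}$ vectors with $h\le n^{-\kappa}$. By Lemma 3(a) and (S8),
$$R=(1+o(1))\,\frac{m-1}{\lambda b}\cdot\frac a\Lambda,$$
so by (S5) they are w.h.p. all $\varepsilon_n$-optimal.

In the Poisson model of Lemma 4, let $s_k$ be the similarities under one of these vectors. Put $S=\sum_ks_k(\xi_k-t)$ and $V=\sum_ks_k$, and let $\theta$ maximize $J_\theta(t)$. Let $\tilde P$ be the Poisson law obtained by multiplying the marked intensity by $e^{\theta s(\xi-t)}$. Then
$$\frac{dP}{d\tilde P}=\exp\big(-\theta S-\nu(J(t)+o(1))\big).$$

Under $\tilde P$, the mean of $S$ is $-\nu(\partial_\theta J_\theta(t)+o(1))=o(\nu)$, and the mean of $V$ is at least $\kappa\nu$. Both variances are $O(\nu)$. So for some $\delta_n\to0$, the event
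$$\{|S|\le\delta_n\nu,\ V\ge\kappa\nu/2\}$$
has $\tilde P$-probability at least $1/2$. Its $P$-probability is therefore at least $(\log n)^{-\lambda J(t)-o(1)}$.

Since $\lambda J(t)<m-1$, Lemma 4 shows that w.h.p. the event occurs for one of the vectors. The boxes $U_l$ shrink to $x$, and the similarity outside them is negligible. That vector therefore predicts $f(x)+t+o(1)$. A finite net in $\{J<b\}$ completes the proof. □

### Proof of Proposition 4

For each $k$, define
$$F_k=\{j>d:x_k^j\le1/10,\ x_p^j\le1/10\},\qquad D_k(z,z')=\sum_{j\in F_k}(z^j-z'^j)^2 .$$
Let $q_k$ be the number of elements of $F_k$, and let $u=2\sqrt{m\log n}$. Note that $D_k(x_k,x_p)\le q_k/100$.

Given $x_k$ and $x_p$, the other observations are still independent and uniform. For $j\in F_k$, the mean squared difference between two of them is $1/6$. The mean squared difference between one of them and $x_k$ or $x_p$ is at least $1/12+0.16$. If $C$ is large, Hoeffding's inequality shows that w.h.p., for all distinct $i,l,k$,
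$$q_k\ge m/200,\qquad|D_k(x_i,x_l)-q_k/6|\le u,\qquad D_k(x_i,x_k),\,D_k(x_i,x_p)\ge q_k/5 .$$
Also w.h.p., every observation has at least two others within distance $O((\log n/n)^{1/d})$ in the first $d$ coordinates.

Give weight $\lambda$ to the variables in $F_k$, weight $\lambda q_k/(10d)$ to the first $d$ variables, and weight zero to the rest. As $\lambda\to\infty$, all predictions converge to those of the nearest-neighbor rule. The nearest neighbor of $x_p$ is $x_k$, because $1/100+1/10<1/5$. So the prediction at $x_p$ tends to $y_k$.

For $i\ne k$, compare the nearest neighbor of $x_i$ with an observation $l\ne i,k$ that is close to $x_i$ in the first $d$ coordinates. The squared distance of the nearest neighbor in those coordinates is at most
$$O\big((\log n/n)^{2/d}\big)+20du/q_k .$$
As $f$ is Lipschitz, this bounds the squared error for $i$ up to a constant factor. Observation $k$ itself contributes $O(1/n)$ to the $MSE$. Hence $MSE(w)\le\varepsilon$ for all large $\lambda$, and since $c=0$ these vectors are ε-optimal. □
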